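# SHARP BOUNDS FOR REGULARIZING A SINGULAR DESIGN BY ADDITIONAL DESIGN POINTS

Claude

*Autonomous unpublished manuscript*

A singular optimal design can always be certified by Silvey's condition, but the complementary subspace in that condition need not come from the experiment. We study the loss when it must be generated by $n$ points of a compact design space. If the information matrix has nullity $r\le n$, then for every information functional some $n$ equally weighted points inflate the maximal sensitivity by a factor of at most $\lambda^2$, where $\lambda=(n+1)/(n+1-r)$. With $s$ parameters of interest there are $D$- and $A$-optimal designs for which no points and weights give a factor below $\lambda_s^2$, where $\lambda_s$ is the largest fraction with denominator at most $s$ that does not exceed $\lambda$. Hence $\lambda^2$ is the best constant independent of $s$. For $s=1$ a topological theorem of Dobbins yields the exact constant $\lfloor\lambda\rfloor^2$. The loss can always be made arbitrarily small if and only if $n\ge r(s+1)$.

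*AMS subject classifications.* 62K05, 41A50, 52B11.

*Key words and phrases.* Optimal design, singular information matrix, equivalence theorem, least squares, uniform approximation.

**1. Introduction.** The equivalence theorem of Pukelsheim and Titterington (1983), cited below as [PT], judges an information matrix $M$ by its maximal sensitivity $d(M)$. This number equals one at an optimum, and its reciprocal bounds the efficiency from below. At singular matrices it is unstable: Section 6 of [PT] gives an optimizing sequence along which $d$ tends to $36/25$. Section 5 of [PT], proving a conjecture of Silvey (1978), shows that a suitable nonsingular matrix $M+HH'$ does preserve the value one. However, $H$ is obtained from a subgradient, and $HH'$ need not correspond to any observations.

An experimenter, or an algorithm which works with nonsingular designs, removes a singularity by giving a little weight to further design points. We ask how much of the theorem survives when only $n$ such points are allowed. Let $M$ have nullity $r$, where $1\le r\le n$, let there be $s$ parameters of interest, and put

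$$m=n+1-r,\qquad \lambda=\frac{n+1}{m},\qquad \lambda_s=\max_{1\le b\le s}\frac{\lfloor b\lambda\rfloor}{b}. \tag{1}$$

We prove that the worst-case inflation of $d$, under the best choice of points and weights, lies between $\lambda_s^2$ and $\lambda^2$. It equals $\lambda_s^2$ in each of the cases

$$s=1,\qquad s\ge m/\gcd(r,m),\qquad n\ge r(s+1).$$

Outside these cases we do not determine it exactly, but $\lambda-\lambda_s<1/s$ always.

The question amounts to asking how close a least squares fit on $n$ points can come to the best uniform approximation of a vector-valued function by $r$ regressors. For $n=r$, Auerbach's classical choice of points of maximal determinant gives the factor $r+1$. For a single constant regressor the sharp factor $1+1/n$ is due to Bădoiu and Clarkson (2008). Points chosen without regard to the function give a factor of order $\sqrt r$ when $n=2r$ (Krieg, Pozharska, Ullrich and Ullrich, 2024), whereas then $\lambda<2$.

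The closest result is that of Neumayer and Ullrich (2026), extending the case $n=r$ of Binev et al. (2011). They obtain the sharp constant $\lambda$ for approximating a subset of Hilbert space by the span of $n$ of its elements, in comparison with the best $r$-dimensional subspace. Projection on that span is in general not a least squares fit on $r$ regressors, so their result does not supply a design. Our Theorem 1 reaches the same constant by ordinary least squares, and implies a stronger form of their inequality for compact sets in real Hilbert space. The dependence on $s$, in particular the exact constant for $s=1$, appears to have no counterpart in these papers.

Section 2 translates the design problem into one of approximation. Section 3 proves the upper bound by an exchange argument, and Section 4 constructs the examples. Section 5 shows that $r(s+1)$ points remove the loss. Finally, Section 6 settles the case $s=1$ by means of Dobbins's (2015) theorem on barycentres in polytopes.

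**2. The design problem and its regularization.** Let $\mathcal X$ be a compact set which spans $R^k$. A design $\eta$ is a probability measure with finite support in $\mathcal X$. Its information matrix is $M(\eta)=\sum\eta(x)xx'$, and $\mathcal M$ is the set of these matrices. Let $K$ be a $k\times s$ matrix of rank $s$, and let $\mathcal A(K)$ consist of the nonnegative definite matrices whose range includes that of $K$. Put $J(M)=(K'M^-K)^{-1}$ on $\mathcal A(K)$, and $J(M)=0$ for other nonnegative definite $M$.

An information functional $j$ is a nonnegative, concave, positively homogeneous function of nonnegative definite $s\times s$ matrices which is positive at positive definite ones. Write $g=\log\circ j\circ J$ and $\langle A,B\rangle=\operatorname{trace}AB$. The polar function is $j^0(D)=\inf\langle C,D\rangle/j(C)$, the infimum being over positive definite $C$. For $M\in\mathcal A(K)$ define

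$$d(M)=\inf_{B\in\partial g(M)}\ \max_{x\in\mathcal X}x'Bx,$$

where $\partial g(M)$ is the set of subgradients of the concave function $g$.

We take three facts from [PT] (Lemmas 1, 3 and 4, Theorem 3 and inequality (10)). The infimum is attained. A matrix $B$ lies in $\partial g(M)$ if and only if it is nonnegative definite and

$$\langle M,B\rangle=1=j(J(M))\,j^0(K'BK). \tag{2}$$

If also $M\in\mathcal M$, then $M$ has efficiency at least $1/d(M)$, and $M$ maximizes $g$ over $\mathcal M$ if and only if $d(M)=1$.

Put $C=J(M)$ and $\mathcal Z=\{Z:MZ=KC\}$. Every $Z_0\in\mathcal Z$ satisfies $K'Z_0=I$, and the Gauss–Markov identity reads

$$Z'MZ=C+(Z-Z_0)'M(Z-Z_0)\qquad\text{whenever }K'Z=I. \tag{3}$$

Let $\mathcal D$ be the set of subgradients of $\log j$ at $C$. Its members are nonnegative definite and satisfy $\langle C,D\rangle=1$. The next representation is known in substance; see Gaffke (1985) and Pukelsheim (1993, Chapter 7).

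LEMMA 1. *For $M\in\mathcal A(K)$,*

$$d(M)=\min_{Z\in\mathcal Z,\ D\in\mathcal D}\ \max_{x\in\mathcal X}x'ZDZ'x.$$

PROOF. Let $Z\in\mathcal Z$ and $D\in\mathcal D$. Identity (3), applied to $A\in\mathcal A(K)$, gives $J(A)\le Z'AZ$. Hence $g(A)\le g(M)+\langle Z'AZ-C,D\rangle$, which says that $ZDZ'\in\partial g(M)$.

Conversely, let $B\in\partial g(M)$ and $Z_0\in\mathcal Z$. Put $D=K'BK$ and $Z=BKD^++Z_0(I-DD^+)$. Then $K'Z=I$ and $ZDZ'=BKD^+K'B\le B$. By (2) and (3),

$$1=\langle M,B\rangle\ge\langle Z'MZ,D\rangle\ge\langle C,D\rangle\ge j(C)j^0(D)=1.$$

Equality forces $M(Z-Z_0)D=0$. Since $Z-Z_0=(Z-Z_0)DD^+$, we obtain $Z\in\mathcal Z$. Also, for positive definite $C_1$,

$$\log j(C_1)-\log j(C)\le\log\langle C_1,D\rangle\le\langle C_1-C,D\rangle,$$

so $D\in\mathcal D$. Thus every subgradient dominates one of the form $ZDZ'$. ∎

Now let $M\in\mathcal M\cap\mathcal A(K)$ have nullity $r\ge1$, and let the columns of $Q$ be a basis of its nullspace. Put $w(x)=Q'x$. Call $\eta$ *regular* if $\sum\eta(x)w(x)w(x)'$ is nonsingular, that is, if $M+M(\eta)$ is nonsingular. The range of $H_\eta=M(\eta)Q$ is then complementary to that of $M$, because $Q'H_\eta$ is nonsingular. If $\eta$ has exactly $r$ support points, this range is their span. Define

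$$d(M;\eta)=d(M+H_\eta H_\eta'),\qquad d_n(M)=\inf_\eta d(M;\eta),$$

where the infimum is over regular designs with at most $n$ support points.

For a vector-valued function $u$ on $\mathcal X$, write $\|u\|=\max_x|u(x)|$, with $|\cdot|$ the Euclidean norm. The least squares coefficient $L_\eta$ minimizes $\sum\eta(x)|u(x)-Lw(x)|^2$, and the residual function is $e_\eta[u]=u-L_\eta w$.

We shall twice use a *limit principle*. Let $F,G$ be nonnegative continuous functions on a finite-dimensional affine space, with $F+G$ coercive. Suppose that $G$ has a unique minimizer $y_0$ among the minimizers of $F$. Then minimizers $y_\varepsilon$ of $F+\varepsilon G$ tend to $y_0$ as $\varepsilon\downarrow0$. Indeed, $G(y_\varepsilon)\le G(y_0)$ and $F(y_\varepsilon)\le F(y_0)+\varepsilon G(y_0)$, so the $y_\varepsilon$ are bounded and can accumulate only at $y_0$.

LEMMA 2. *Fix any $Z_0\in\mathcal Z$ and put $u_D(x)=D^{1/2}Z_0'x$. For regular $\eta$,*

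$$d(M)\le d(M;\eta)=\min_{D\in\mathcal D}\|e_\eta[u_D]\|^2. \tag{4}$$

*If $j$ is differentiable at $C$, then*

$$d(M;\eta)=\lim_{\varepsilon\downarrow0}d\big((1-\varepsilon)M+\varepsilon M(\eta)\big).$$

PROOF. The members of $\mathcal Z$ are the matrices $Z_0-QL'$. Let $Z_\eta$ be the one for which $L$ is the least squares coefficient of $Z_0'x$. The normal equations say that $H_\eta'Z_\eta=0$, whence $(M+H_\eta H_\eta')Z_\eta=KC$. Together with $K'Z_\eta=I$, this shows that $J(M+H_\eta H_\eta')=C$ and that the set $\mathcal Z$ belonging to this nonsingular matrix is $\{Z_\eta\}$. Since $D^{1/2}Z_\eta'x=e_\eta[u_D](x)$, Lemma 1 gives (4).

Put $M_\varepsilon=(1-\varepsilon)M+\varepsilon M(\eta)$. By (3), $Z_\varepsilon=M_\varepsilon^{-1}KJ(M_\varepsilon)$ minimizes $\operatorname{trace}Z'M_\varepsilon Z$ subject to $K'Z=I$. The limit principle gives $Z_\varepsilon\to Z_\eta$, and so $J(M_\varepsilon)=Z_\varepsilon'M_\varepsilon Z_\varepsilon\to C$. Under differentiability the subgradients of $\log j$ at $J(M_\varepsilon)$ tend to its gradient at $C$ (Rockafellar, 1970, Corollary 24.5.1). Lemma 1 now gives the limit. ∎

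In particular, a pair $(Z_0,D)$ attaining the minimum in Lemma 1 provides a continuous function $u:\mathcal X\to R^s$ with

$$\|u\|^2=d(M),\qquad d(M;\eta)\le\|e_\eta[u]\|^2\quad\text{for all regular }\eta. \tag{5}$$

All our upper bounds will be transferred to designs through (5).

**3. An exchange theorem for least squares.** In this section $\mathcal X$ may be any compact space, $w:\mathcal X\to R^r$ any continuous function whose values span $R^r$, and $u$ any continuous function into a real Hilbert space. For a list $S$ of points, with repetitions allowed, put

$$W_S=\sum_{x\in S}w(x)w(x)',\qquad R(S)=\min_L\sum_{x\in S}|u(x)-Lw(x)|^2.$$

When $W_S$ is nonsingular, $e_S[u]$ denotes the ordinary least squares residual function.

We select the points by a compromise between lack of fit and determinant. Atkinson (2008) combined the same two ingredients, in a different form, for model discrimination. Averaging over exchanges is familiar from $D$-optimality; see Fedorov (1972) and Madan, Singh, Tantipongpipat and Xie (2019). Here the relative weight of the two terms is what produces the sharp constant.

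THEOREM 1. *Let $n\ge r$ and $\tau>0$, and suppose $\|u-Lw\|\le\tau$ for some $L$. On lists of length $n$ define*

$$\Phi(S)=R(S)+\lambda\tau^2\log\det W_S.$$

*Then $\Phi$ attains a finite maximum. If $W_S$ is nonsingular and no replacement of a single entry increases $\Phi(S)$, then*

$$\|e_S[u]\|\le\lambda\tau.$$

PROOF. The function $\Phi$ is upper semicontinuous on $\mathcal X^n$ and is not identically $-\infty$, so its maximum is attained and finite. By scaling $u$, assume $\tau=1$.

Let $W_S$ be nonsingular, and append any point $x$ to obtain a list $T=(x_1,\ldots,x_N)$, where $N=n+1$ and $x_N=x$. Let $T_i$ be the list with its $i$th entry deleted, and put

$$e_i=e_T[u](x_i),\qquad a_i=1-w(x_i)'W_T^{-1}w(x_i).$$

The $a_i$ are the diagonal entries of the residual projection $P$ of the fit on $T$. Therefore

$$a_i\ge0,\qquad \sum a_i=m=N/\lambda,\qquad \sum|e_i|^2=R(T)\le N. \tag{6}$$

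We have $\det W_{T_i}=a_i\det W_T$, and in particular $a_N>0$. If $a_i>0$ and $f_i=e_{T_i}[u](x_i)$, the usual deletion formulae are

$$e_i=a_if_i,\qquad R(T)=R(T_i)+a_i|f_i|^2.$$

To verify them, replace the $i$th response by its prediction from $T_i$. The fit on $T$ then agrees with that on $T_i$ and has $i$th residual zero. Restoring the response adds $f_i$ times the $i$th column of $P$ to the residual vector, and this addition is orthogonal to that vector.

Consequently, for $a_i>0$,

$$\psi_i:=R(T)+\lambda\log\det W_T-\Phi(T_i)=|e_i|^2/a_i-\lambda\log a_i.$$

Convexity of $a\log a$, with $0\log0=0$, gives $\sum a_i\log a_i\ge-m\log\lambda$. Averaging the $\psi_i$ with weights $a_i/m$ and using (6), we find

$$\min_{i:\,a_i>0}\psi_i\le\lambda+\lambda\log\lambda. \tag{7}$$

On the other hand, suppose $t=|e_S[u](x)|=|f_N|$ is positive. The inequality $y\ge1+\log y$ at $y=a_Nt^2/\lambda$ gives

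$$\psi_N=a_Nt^2-\lambda\log a_N\ge\lambda+\lambda\log(t^2/\lambda). \tag{8}$$

Since $T_N=S$, subtraction of (7) from (8) yields

$$\max_i\Phi(T_i)-\Phi(S)\ge2\lambda\log(t/\lambda). \tag{9}$$

If no replacement increases $\Phi$, then $t\le\lambda$. ∎

The proof is constructive. By (9), a residual exceeding $(1+\varepsilon)\lambda\tau$ permits an exchange which gains at least $2\lambda\tau^2\log(1+\varepsilon)$. Also $0\le R(S)\le n\tau^2$. Hence from a list $S_0$ the bound $(1+\varepsilon)\lambda\tau$ is reached in at most

$$\frac{n/\lambda+\log(\max_S\det W_S/\det W_{S_0})}{2\log(1+\varepsilon)}$$

exchanges.

COROLLARY 1.1. *Let $j$ be any information functional, and let $M\in\mathcal M\cap\mathcal A(K)$ have nullity $r$, where $1\le r\le n$. Some regular design $\eta$, with weights that are multiples of $1/n$, satisfies*

$$d(M;\eta)\le\lambda^2d(M).$$

PROOF. Apply Theorem 1 to the function in (5), with $\tau=\|u\|$. ∎

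When $j$ is differentiable at $C$, this gives a test which needs no knowledge of the best $H$. Form $u_D$ from any $Z_0\in\mathcal Z$, take $\tau=1$, and find a list $S$, with $W_S$ nonsingular, that no single exchange improves. If $\|e_S[u_D]\|>\lambda$, then $M$ is not optimal, by Lemma 1 and Theorem 1. Otherwise its efficiency is at least $\lambda^{-2}$, by (4).

The next consequence strengthens the inequality of Neumayer and Ullrich (2026), in that the approximating subspace keeps dimension at most $r$.

COROLLARY 1.2. *Let a compact subset $\mathcal X$ of a real Hilbert space lie within distance $\tau>0$ of an $r$-dimensional subspace $V$, and let $n\ge r$. Then the span of some $n$ points of $\mathcal X$ contains a subspace of dimension at most $r$ which is within $\lambda\tau$ of every point of $\mathcal X$.*

PROOF. Since $\lambda$ increases with $r$, we may assume that the projection of $\mathcal X$ on $V$ spans $V$. Let $w(x)$ be the coordinates of the projection of $x$, and let $u(x)=x$. The least squares coefficient supplied by Theorem 1 maps $R^r$ into the span of $S$, and its range is the required subspace. ∎

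**4. Lower bounds using tight frames.** We now show that unequal weights cannot improve the constant in general. The building block is an equal-norm tight frame together with its complement. Such a pair also underlies the extremal example of Neumayer and Ullrich (2026), and for one regressor it is the regular simplex of Bădoiu and Clarkson (2008).

LEMMA 3. *Let $a,b$ be positive integers and $N=a+b$. There are $N$ distinct pairs $(u_i,w_i)\in R^b\times R^a$, with $|u_i|=1$ and with nonzero $w_i$ spanning $R^a$, such that every regular design omitting the $i$th pair has a residual of length at least $1+a/b$ at that pair.*

PROOF. Every real symmetric matrix is orthogonally similar to one with constant diagonal: choose a unit vector at which its quadratic form equals the mean eigenvalue, and continue in the orthogonal complement. Applied to a projection of rank $b$, this gives an orthogonal $N\times N$ matrix with rows $(y_i',w_i')$, where $y_i\in R^b$ and $|y_i|^2=b/N$. Put $u_i=(N/b)^{1/2}y_i$.

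Orthonormality of the rows gives

$$u_i'u_h=(N/b)(\delta_{ih}-w_i'w_h).$$

If the design omits $i$, the scalar response $h\mapsto u_i'u_h$ is fitted exactly on the support by $-(N/b)w_i'w_h$. Its residual at $i$ is therefore $N/b$. This number is the inner product of the unit vector $u_i$ with the vector residual at $i$. ∎

A block needs $b\le s$. We combine blocks of two sizes, determined by neighbouring Farey fractions.

THEOREM 2. *Let $1\le r\le n<r(s+1)$. Suppose $j$ is differentiable, with positive definite gradient, at some positive definite $s\times s$ matrix $C$; this includes the $D$- and $A$-criteria. Then there are a finite design space in $R^{s+r}$ and an optimal information matrix $M$ for the first $s$ parameters, of nullity $r$, such that*

$$d_n(M)\ge\lambda_s^2\ge(1+1/s)^2.$$

PROOF. Since $m\le rs$, we have $\lambda=1+r/m\ge1+1/s$, which gives the second inequality.

Write $\lambda_s-1=a_1/b_1$ in lowest terms, and let $a_2/b_2$ be the next larger reduced fraction with denominator at most $s$. Then $0<a_1/b_1\le r/m<a_2/b_2$. Neighbouring Farey fractions satisfy $a_2b_1-a_1b_2=1$, so

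$$(r,m)=\nu_1(a_1,b_1)+\nu_2(a_2,b_2),\qquad \nu_1=a_2m-b_2r>0,\quad \nu_2=b_1r-a_1m\ge0.$$

Take $\nu_1$ blocks of type $(a_1,b_1)$ and $\nu_2$ of type $(a_2,b_2)$ from Lemma 3. Place their vectors $w_i$ in disjoint groups of coordinates of $R^r$, and embed all their vectors $u_i$ in the same space $R^s$. This gives $r+m=n+1$ distinct pairs. Least squares fits separate into the blocks, and a design with at most $n$ support points omits a pair. If the design is regular, its residual there has length at least $1+a_1/b_1=\lambda_s$.

It remains to embed the pairs in a design problem. Let $D$ be the gradient of $\log j$ at $C$. Write $D^{1/2}CD^{1/2}=\sum_{h=1}^s\gamma_hv_hv_h'$, with orthonormal $v_h$. The $\gamma_h$ are positive and sum to $\langle C,D\rangle=1$. Let $\mathcal X$ consist of the points

$$(D^{-1/2}u_i,\ w_i),\quad 1\le i\le n+1,\qquad\qquad (D^{-1/2}v_h,\ 0),\quad 1\le h\le s,$$

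and take $K=(I_s,0)'$. Weights $\gamma_h$ on the last $s$ points give $M=\operatorname{diag}(C,0)$, with $J(M)=C$.

We have $K\in\mathcal Z$ and $x'KDK'x=1$ throughout $\mathcal X$. Hence $d(M)=1$ and $M$ is optimal. With $Z_0=K$ and $Q=(0,I_r)'$, the functions $u_D,w$ take the values $u_i,w_i$ at the first $n+1$ points. The other points have $w=0$ and do not affect a fit. Since $\mathcal D=\{D\}$, the result follows from (4). ∎

If $s\ge m/\gcd(r,m)$, then $\lambda_s=\lambda$ and the example has $d_n(M)=\lambda^2$ exactly. Solving $\lambda\le1+\varepsilon$ for $n$ gives the following.

COROLLARY 2.1. *For $r\ge1$ and $\varepsilon>0$, the least $n$ which guarantees $d_n(M)\le(1+\varepsilon)^2$ for all optimal matrices of nullity $r$, over all models, all $s$ and all $j$, is*

$$n=r-1+\lceil r/\varepsilon\rceil.$$

For $s=1$ the examples are ordinary treatment models. Let a control have mean $\mu$, and let there be $m$ groups of $q\ge2$ treatments with means $\mu+\alpha_{hi}$, where $\sum_i\alpha_{hi}=0$ in each group. Observing only the control is optimal for $\mu$. Yet every regularization which omits even one treatment has limiting maximal sensitivity at least $q^2$.

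**5. Removal of the loss by weights of different orders.** Theorem 2 leaves a factor $(1+1/s)^2$ when $n=r(s+1)-1$. One more point removes it. The argument combines the representation of uniform approximations as weighted least squares fits (Lawson, 1961) with a successive reduction of the kind used by Rice (1962).

Suppose first that $\mathcal X$ is finite, that $u$ takes values in $R^s$, and that the values of $w$ span $R^r$. Let $\mathcal L_n(u,w)$ be the closure of the set of coefficients $L_\eta$ of regular designs with at most $n$ support points. When $r=0$ the coefficient is empty and needs no points.

LEMMA 4. *Let $S\subset\mathcal X$ carry positive weights $p_x$, and suppose that*

$$\sum_{x\in S}p_x\{u(x)-L_0w(x)\}w(x)'=0. \tag{10}$$

*Let $w(S)$ span a subspace of dimension $\rho$, and let $\Pi$ be an $(r-\rho)\times r$ matrix with this subspace as nullspace. If $L_1\in\mathcal L_l(u-L_0w,\Pi w)$, then*

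$$L_0+L_1\Pi\in\mathcal L_{|S|+l}(u,w).$$

PROOF. The case $\rho=r$ is immediate. Otherwise, by closure, we may assume that $L_1$ comes from a design $\zeta$ with at most $l$ points which is regular for $\Pi w$. Let $F(L)$ and $G(L)$ be the sums of squares of $u-Lw$ under $p$ and $\zeta$. By (10), the minimizers of $F$ are the matrices $L_0+L\Pi$. Among these, $L_0+L_1\Pi$ is the unique minimizer of $G$. The values of $w$ on the two supports together span $R^r$, so $F+G$ is coercive. Apply the limit principle to the designs proportional to $p+\varepsilon\zeta$. ∎

LEMMA 5. *For finite $\mathcal X$, the set $\mathcal L_{r(s+1)}(u,w)$ contains a minimizer of $\|u-Lw\|$.*

PROOF. We use induction on $r$, the case $r=0$ being trivial. Points with $w(x)=0$ may be discarded, since their residuals do not depend on $L$. Let $L_0$ minimize the maximum of the finitely many functions $|u(x)-Lw(x)|^2$. Zero is a convex combination of their gradients at $L_0$, so (10) holds for some nonempty $S$.

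Choose $S$ minimal, and let $\rho\ge1$ be as in Lemma 4. The matrices $\{u(x)-L_0w(x)\}w(x)'$, $x\in S$, are then affinely independent and lie in a space of dimension $s\rho$. Hence $|S|\le s\rho+1\le\rho(s+1)$.

By induction, some $L_1\in\mathcal L_{(r-\rho)(s+1)}(u-L_0w,\Pi w)$ satisfies $\|u-L_0w-L_1\Pi w\|\le\|u-L_0w\|$. Lemma 4 completes the induction. ∎

Bounds of this kind pass to compact design spaces. Suppose that, for every finite subset on which $w$ spans $R^r$, the corresponding set $\mathcal L_n$ contains a coefficient with error at most $\gamma$ on that subset. Then

$$\inf_\eta\|e_\eta[u]\|\le\gamma, \tag{11}$$

where the infimum is over regular designs with at most $n$ points and the norm is over all of $\mathcal X$.

To see this, fix $r$ points with independent values of $w$. Coefficients with error at most $\gamma+1$ at these points have operator norm at most some constant $c$. For $0<\delta\le1$, extend the $r$ points to a finite set whose image is a $\delta$-net in the image of $(u,w)$. Some design with at most $n$ points has error at most $\gamma+\delta$ on this set. Its error on $\mathcal X$ is at most $\gamma+(2+c)\delta$, and (11) follows.

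THEOREM 3. *Let $j$ be any information functional, and let $M\in\mathcal M\cap\mathcal A(K)$ have nullity $r\ge1$. If $n\ge r(s+1)$, then $d_n(M)=d(M)$. For no pair $(r,s)$ does this hold in general with a smaller $n$.*

PROOF. Apply Lemma 5 and (11), with $\gamma=\|u\|$, to the function in (5). The reverse inequality is in (4), and the last assertion follows from Theorem 2. ∎

**6. The exact constant for one parameter of interest.** For $s=1$ our bounds so far are $\lfloor\lambda\rfloor^2$ and $\lambda^2$. We shall show that the lower one is correct. The plan is to make most of the fit an interpolation, which costs one point per regressor, and to use Lemma 5, at two points per regressor, for the rest.

The tool is the following theorem of Dobbins (2015), proved by equivariant topology: *for positive integers $q$ and $\rho$, every point of a convex polytope of dimension $q\rho$ is the barycentre of $q$ points lying in faces of dimension $\rho$.* We need a version without divisibility. It is also contained in the refinement by Dobbins and Frick (2021).

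LEMMA 6. *Every point $y$ of a polytope $F$ of dimension $\rho$ is the barycentre of $q$ points of $F$, one of which lies in a face of dimension at most $\rho/q$.*

PROOF. We may assume $\rho\ge1$. Apply Dobbins's theorem to $(y,\ldots,y)$ in the product $F^q$. The first of the resulting points lies in a face $G_1\times\cdots\times G_q$ whose factors have dimensions summing to $\rho$. Choose $h$ with $\dim G_h\le\rho/q$, and project all $q$ points on the $h$th factor. ∎

LEMMA 7. *Let $\mathcal X$ be finite, let $u$ be real-valued, and let $q$ be a positive integer. Some $L\in\mathcal L_{r+\lfloor r/q\rfloor}(u,w)$ satisfies $\|u-Lw\|\le q\|u\|$.*

PROOF. Changing the signs of both $u(x)$ and $w(x)$ at a point affects neither fits nor absolute residuals. We may therefore assume $u\ge0$. Consider the polyhedron

$$P=\{L:u(x)-Lw(x)\ge0\text{ for all }x\in\mathcal X\}.$$

The set of $L$ with $0\le u-Lw\le u$ contains zero, and it is compact because $w$ spans $R^r$. Let $L_0$ minimize the sum of the residuals over this set, and let $F$ be the face of $P$ having $L_0$ in its relative interior.

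The face $F$ is bounded. Otherwise it has a recession direction $v\ne0$, with $vw(x)\le0$ for all $x$ and strict inequality for some $x$. For small $\varepsilon>0$ the point $L_0-\varepsilon v$ lies in $F$. Its residuals are nonnegative and no larger than those of $L_0$, and their sum is smaller, a contradiction.

By Lemma 6, $L_0$ is the barycentre of points $L_1,\ldots,L_q\in F$, where $L_1$ lies in a face $G$ of dimension $t\le\lfloor r/q\rfloor$. All their residuals are nonnegative, so

$$0\le u-L_1w\le\sum_{h=1}^q(u-L_hw)=q(u-L_0w)\le qu. \tag{12}$$

Since $G$ is a $t$-dimensional face of $P$, the constraints which are tight throughout $G$ have rank $r-t$. Hence $u-L_1w$ vanishes on a set $S$ of $r-t$ points with independent values of $w$. Equation (10) holds for $L_1$ on this set. Let $\Pi$ be the corresponding $t\times r$ matrix of Lemma 4.

By Lemma 5 and (12), some $L^*\in\mathcal L_{2t}(u-L_1w,\Pi w)$ satisfies

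$$\|u-L_1w-L^*\Pi w\|\le\|u-L_1w\|\le q\|u\|.$$

By Lemma 4, $L_1+L^*\Pi$ lies in $\mathcal L_{(r-t)+2t}(u,w)=\mathcal L_{r+t}(u,w)$. ∎

THEOREM 4. *Let $s=1$, and let $M\in\mathcal M\cap\mathcal A(K)$ have nullity $r$, where $1\le r\le n$. Then*

$$d_n(M)\le\left\lfloor\frac{n+1}{n+1-r}\right\rfloor^2d(M).$$

*For every such pair $(r,n)$, equality holds for some optimal design on a finite design space.*

PROOF. Put $q=\lfloor\lambda\rfloor=1+\lfloor r/m\rfloor$. Then $r/q<m$, so $r+\lfloor r/q\rfloor\le n$. Apply Lemma 7 and (11), with $\gamma=q\|u\|$, to the function in (5). This proves the inequality.

When $s=1$, every information functional is a positive multiple of the identity, and $\lambda_1=q$. Theorem 2 therefore gives equality for $n<2r$. For $n\ge2r$ we have $q=1$, and equality always holds by (4). ∎

Unlike Corollary 1.1, Theorems 3 and 4 use weights of different orders of magnitude, and we do not assert that the infimum defining $d_n(M)$ is attained.

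In every case settled here the exact constant is $\lambda_s^2$. We have not decided whether this is so for all $r$, $n$ and $s$. The first undecided case is $r=s=2$, $n=4$, where the constant lies between $9/4$ and $25/9$.
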